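\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\A}{\mathscr A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Trig}{\mathrm{Trig}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Lazy training without a spectral gap]{One width for all linear problems: lazy training of quantum physics informed neural networks without a spectral gap}
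\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known lazy training theorems for quantum physics-informed neural networks treat one equation and one set of collocation points at a time. They require a lower bound on the smallest eigenvalue of the tangent kernel matrix, and this eigenvalue collapses as the points are refined. We show that laziness follows instead from a property of the circuit alone. For periodic circuits, and more generally for circuits of small coherence, a single random initialization trains lazily for all times, simultaneously for every linear operator, formulation and set of points. The problem enters only through the kernel norm of a minimizer. The resulting width condition is sharp up to logarithmic factors. As an application, gradient flow approximates an analytic solution of an elliptic Dirichlet problem within $\varepsilon$ using a number of qubits and of collocation points polylogarithmic in $1/\varepsilon$.
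\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Elliptic boundary value problems are a basic test for any numerical method. In a bounded open set $B\subset\R^d$ we consider
\begin{equation}\label{pde}
\begin{cases}\A u=f&\text{in }B,\\ u=g&\text{on }\partial B,\end{cases}
\qquad \A u=-\sum_{i,j=1}^d\partial_{x_j}\big(a_{ij}\,\partial_{x_i}u\big).
\end{equation}
A physics-informed neural network (PINN) \cite{raissi} replaces the unknown with a parametric function $u(\Theta,x)$. It then fixes $n=n_1+n_2$ collocation points $x^{(i)}\in B$, $\hat x^{(j)}\in\partial B$ and minimizes
\begin{equation}\label{loss}
\cL(\Theta)=\frac12\sum_{i=1}^{n_1}\big(\A u(\Theta,x^{(i)})-f(x^{(i)})\big)^2+\frac12\sum_{j=1}^{n_2}\big(u(\Theta,\hat x^{(j)})-g(\hat x^{(j)})\big)^2 .
\end{equation}
In a quantum PINN (QPINN), $u(\Theta,x)$ is the mean of a sum of one-qubit observables at the output of a circuit with $m$ qubits and $L$ layers.

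Training is called \emph{lazy} when the gradient flow of $\cL$ follows that of the model linearized at initialization. The dynamics is then described by the neural tangent kernel (NTK) \cite{jacot,chizat}. Wide circuits with small light cones behave in this way in supervised learning \cite{abedi,girardi,mgpd}. Melchor Hernandez and De Palma \cite{source} extended the theory to \eqref{loss} and to its variational version. Their theorems require the width to be large compared with $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest eigenvalue of the $n\times n$ kernel matrix. Their conditions also involve the coefficients of $\A$, and they differ between the two formulations. The number of collocation points needed is left there as an open problem.

A hypothesis on $\lambda_{\min}$ works against the purpose of a PINN, because many points are needed to determine the solution of \eqref{pde}. With angle encoding, $\lambda_{\min}$ is exactly zero once $n$ exceeds a power of the light-cone size (Remark~\ref{rem:rank}). Even the smallest positive eigenvalue can be exponentially small in the bandwidth (Proposition~\ref{prop:gap}). We therefore ask:
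\begin{quote}
\emph{Does the width needed for lazy training really depend on the operator and on its discretization, or can one circuit be lazy for all of them at once?}
\end{quote}

\medskip\noindent\textbf{Our contribution.}
One circuit suffices. Let $\norm{\cdot}_K$ be the reproducing kernel norm of the NTK of $u$ itself, with no operator applied. By a \emph{linear training problem} we mean any least-squares loss whose residual is affine in $u$.

\begin{thm}[Simultaneous lazy training, informal statement]\label{thm:informal1}
Consider a periodic circuit with $m$ qubits. There is a constant $C_*$, depending only on the depth, on the number of qubits in a unit cell and on $\delta$, such that the following holds with probability at least $1-\delta$ over the initialization. For every linear training problem that has a minimizer $h$ with $C_*(1+\norm h_K^2)\le m$, the loss converges to its global minimum and
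\[
\sup_{t\ge0}\norm{u(\Theta_t)-u^{\lin}(\Theta^{\lin}_t)}_K\le C_*\frac{1+\norm h_K^2}{\sqrt m}.
\]
\end{thm}

The constant does not see the order or the coefficients of the operator, the formulation, the loss weights, or the number and position of the points. All of these may be chosen after the initialization has been drawn. If the solution of \eqref{pde} has finite kernel norm, it serves as $h$ for every discretization.

The formal result, Theorem~\ref{thm:main}, is stated for arbitrary circuits in terms of a \emph{coherence} $\chi$, and it also allows approximate minimizers. We bound $\chi$ for periodic circuits. We also bound it, with only polynomial dependence on the light cones, for any band-limited circuit to which enough one-qubit wires have been added. Proposition~\ref{prop:sharp} shows that the width condition is sharp up to logarithmic factors.

Without the gap hypothesis we can take enough points to solve the equation.

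\begin{thm}[Convergence to the solution, informal statement]\label{thm:informal2}
Suppose that $\partial B$ is of class $C^2$ and that the solution $u^*$ of \eqref{pde} is analytic near $\overline B$. There is an explicit circuit with
\[
m=O\big(\log^{2d}(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)
\]
qubits such that gradient flow on \eqref{loss}, with $n=O(\log^d(1/\varepsilon)\log\log(1/\varepsilon))$ suitably distributed random points, satisfies $\norm{u(\Theta_t)-u^*}_{L^2(B)}\le\varepsilon$ for all $t\ge C\varepsilon^{-2}$ with high probability.
\end{thm}

For the same circuits and points, a condition based on the spectral gap needs $m\ge\varepsilon^{-c}$. The formal statement is Theorem~\ref{thm:pde}.

The proof has two parts. First, in the norm $\norm\cdot_K$ the empirical NTK is close to the identity and varies slowly, and this statement does not involve the loss. Second, we prove that such a parametrization reproduces the gradient flow of \emph{every} convex quadratic, whatever its condition number (Theorem~\ref{thm:flow}). The second part is the main difficulty, since the residual has no uniform decay rate that could be integrated in time. We estimate instead the $2$-variation of the trajectory, which does not depend on how fast the trajectory is traversed.

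Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:flow} contains the deterministic theorem. In Section~\ref{sec:main} we prove simultaneous lazy training and its sharpness, and in Section~\ref{sec:pde} we apply it to \eqref{pde}. Section~\ref{sec:comparison} discusses earlier work and Section~\ref{sec:conclusions} lists open questions. Two appendices contain auxiliary estimates.

\begin{table}[t]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol&Description&Introduced in\\
\midrule
$m$, $L$, $b$&qubits, layers, normalization of the output&Section~\ref{sub:qnn}\\
$|\cM|$, $|\cN|$, $D$&sizes of the light cones and their product&Section~\ref{sub:cones}\\
$H$, $r$, $\norm\cdot_K$&span of the generated functions, its dimension and norm&Section~\ref{sub:ntk}\\
$\chi$&coherence of the circuit&Definition~\ref{def:chi}\\
$(T,Y)$, $\cE$&linear training problem and its loss on $H$&Definition~\ref{def:problem}\\
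$\Theta_t$, $\Theta^{\lin}_t$, $\bar u_t$&gradient flow, linearized flow, kernel flow&\eqref{flows}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm on the parameters. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

\subsection{Quantum neural networks}\label{sub:qnn}
We use the architecture of \cite{girardi,source}. The circuit is
\[
U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta),\qquad\Theta\in\R^{Lm}.
\]
Each $W_\ell$ applies to every qubit a gate $e^{-\mathrm i\theta_i\mathcal G_i}$ with a parameter of its own. Each $V_\ell(x)$ is a product of one- and two-qubit gates on disjoint qubits. For a normalization $b>0$, the generated function is
\[
u(\Theta,x)=\frac1b\sum_{k=1}^mu_k(\Theta,x),\qquad u_k(\Theta,x)=\langle0^m|U^\dagger(\Theta,x)\,\mathcal O_k\,U(\Theta,x)|0^m\rangle .
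\]
We write $u(\Theta)$ for the function $u(\Theta,\cdot)$ on $\overline B$.

\begin{ass}\label{A1}
Each $\mathcal O_k$ is an observable of qubit $k$ with $\norm{\mathcal O_k}\le1$. Each $\mathcal G_i$ is Hermitian with $\mathcal G_i^2=\Id$. Each $V_\ell$ belongs to $C^2(\overline B)$.
\end{ass}

\begin{ass}\label{A2}
The initialization $\Theta_0$ is uniform on $[0,\pi]^{Lm}$, we have $\E u(\Theta_0,x)=0$ for all $x$, and $u$ is not identically zero.
\end{ass}

Both assumptions are in force throughout. We need no bound on the derivatives of $V_\ell$, and $b$ is arbitrary.

\subsection{Light cones}\label{sub:cones}
Let $\cN_k$ be the set of indices of the parameters whose gate is joined to output $k$ by a forward path in the circuit. Then $u_k$ depends only on these parameters. Put
\[
\cM_i=\{k:i\in\cN_k\},\qquad|\cM|=\max_i|\cM_i|,\qquad|\cN|=\max_k|\cN_k|,\qquad D=|\cM||\cN| .
\]
One always has $|\cM|\le2^L$ and $|\cN|\le2^{L+1}$. We write $i\sim j$ if $i$ and $j$ lie in a common $\cN_k$. Each $i$ has at most $D$ such neighbours, and $\partial_iu\coloneqq\partial_{\theta_i}u$ depends only on the $\theta_j$ with $j\sim i$.

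Since $\mathcal G_i^2=\Id$, we have
\begin{equation}\label{fourier}
u(\Theta)=\sum_{v\in\{-1,0,1\}^{Lm}}\tilde u_v\,e^{2\mathrm iv\cdot\Theta},
\end{equation}
where the function $\tilde u_v$ vanishes unless the support of $v$ is contained in some $\cN_k$. By A\ref{A2}, $\tilde u_0=0$. Every function $F$ of the form \eqref{fourier} obeys the parameter-shift rule
\begin{equation}\label{shift}
\partial_jF(\Theta)=F(\Theta+\tfrac\pi4e_j)-F(\Theta-\tfrac\pi4e_j).
\end{equation}

\subsection{The neural tangent kernel}\label{sub:ntk}
Let $H$ be the real span of the functions $u(\Theta)$. By \eqref{fourier} it has finite dimension $r\ge1$. For a linear functional $\varphi$ on $H$, define
\[
K_i(\varphi)=\E\,\varphi(\partial_iu(\Theta_0))^2,\qquad K(\varphi)=\sum_{i=1}^{Lm}K_i(\varphi).
\]
Thus $K$ is the quadratic form of the analytic NTK $\E[\nabla_\Theta u(\Theta_0,x)\cdot\nabla_\Theta u(\Theta_0,x')]$. As in \cite{girardi,source}, Parseval's identity and $\tilde u_0=0$ give a Poincar\'e inequality:
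\begin{equation}\label{poincare}
K(\varphi)=4\sum_v|v|^2|\varphi(\tilde u_v)|^2\ge4\,\E\,\varphi(u(\Theta_0))^2 .
\end{equation}
In particular $K$ is positive definite. We give $H$ the dual Euclidean norm
\[
\norm h_K=\sup\{\varphi(h):K(\varphi)\le1\},
\]
which makes it the reproducing kernel Hilbert space of the analytic NTK. Since $|\varphi(h)|\le K(\varphi)^{1/2}\norm h_K$, an estimate in this norm controls $h(x)$, $\A h(x)$ and every other linear quantity, at all points of the domain.

Let $J(\Theta):\R^{Lm}\to H$ be the derivative of $\Theta\mapsto u(\Theta)$. The operator $J(\Theta)J(\Theta)^*$ is the empirical NTK acting on $H$. For $\varphi=\langle h,\cdot\rangle_K$ we have $K(\varphi)=\norm h_K^2$. This identity gives the first two relations below, and summing \eqref{poincare} over an orthonormal basis gives the third:
\begin{equation}\label{whitening}
\E\,J(\Theta_0)J(\Theta_0)^*=\Id_H,\qquad\sum_i\E\norm{\partial_iu(\Theta_0)}_K^2=r,\qquad\E\norm{u(\Theta_0)}_K^2\le\frac r4 .
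\end{equation}

\begin{defn}\label{def:chi}
The \emph{coherence} of the circuit is $\chi=\max_i\sup_\Theta\norm{\partial_iu(\Theta)}_K$.
\end{defn}

The coherence does not depend on $b$. It is small when no direction of $H$ is controlled by a few parameters.

\subsection{Training problems and the linearized model}

\begin{defn}\label{def:problem}
A \emph{linear training problem} is a pair $(T,Y)$, where $T$ is a linear map from $H$ to a real Hilbert space and $Y$ is a vector of that space. We set
\[
\cE(h)=\tfrac12\norm{Th-Y}^2,\qquad\cL(\Theta)=\cE(u(\Theta)).
\]
\end{defn}

The loss \eqref{loss} has this form, and so does the variational loss of \cite{source}. In these two cases $TT^*$ is the kernel matrix, up to normalization. The definition also covers weighted losses, losses given by integrals, other linear operators and other linear boundary conditions. Since $r<\infty$, the minimum of $\cE$ on $H$ is attained.

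Let $u^{\lin}(\Theta)=u(\Theta_0)+J(\Theta_0)(\Theta-\Theta_0)$. We absorb the learning rate in the time variable and compare the three flows
\begin{equation}\label{flows}
\dot\Theta_t=-\nabla\cL(\Theta_t),\qquad\dot\Theta^{\lin}_t=-\nabla(\cE\circ u^{\lin})(\Theta^{\lin}_t),\qquad\dot{\bar u}_t=-\nabla\cE(\bar u_t),
\end{equation}
started at $\Theta_0$, $\Theta_0$ and $u(\Theta_0)$. The last gradient is taken with respect to $\langle\cdot,\cdot\rangle_K$, so $\bar u_t$ is the training dynamics predicted by the analytic NTK.

\begin{rem}\label{rem:rank}
Suppose that $x$ enters only through gates $e^{-\mathrm ic_jx_jP}$, with $P$ a Pauli matrix and one constant $c_j$ for each coordinate. At most $|\cN|$ of these gates influence $u_k$. Hence $u$ contains only the frequencies $(2c_j\omega_j)_j$ with integers $|\omega_j|\le|\cN|$, as in \cite{schuld}. It follows that $r\le(2|\cN|+1)^d$, and that the kernel matrix is singular whenever $n>(2|\cN|+1)^d$.
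\end{rem}

\section{Gradient flows without a spectral gap}\label{sec:flow}

In this section $H$ is any Euclidean space of dimension $r$, and $\cE:H\to[0,\infty)$ is a convex polynomial of degree at most two. We use coordinates $y_1,\dots,y_r$ in an orthonormal eigenbasis of its Hessian $\Lambda$, with eigenvalues $\lambda_\alpha\ge0$. We first bound the length of a descent curve independently of these eigenvalues.

\begin{lem}\label{lem:length}
Let $0<t_1\le\tau$ and $\varrho>0$. Let $(u_t)_{t\in[0,t_1]}$ be a $C^1$ path with $\frac{\mathrm d}{\mathrm dt}\cE(u_t)\le-\frac12\norm{\nabla\cE(u_t)}^2$. Suppose that some $p\in H$ satisfies $\norm{\nabla\cE(p)}\le\varrho/\tau$ and $\norm{u_t-p}\le\varrho$ for all $t$. Then
\[
\int_0^{t_1}\norm{\nabla\cE(u_t)}\de t\le20\,r\varrho .
\]
\end{lem}

\begin{proof}
Put $y=u_t-p$, $\gamma=\nabla\cE(p)$ and $Q=\langle y,\Lambda y\rangle$. The function
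\[
\ell(t)=\cE(u_t)-\cE(p)=\tfrac12Q+\langle\gamma,y\rangle
\]
is nonincreasing. Moreover $|\langle\gamma,y\rangle|\le\varrho^2/\tau$, so $\ell\ge-\varrho^2/\tau$.

Consider first the interval of times at which $\ell\ge2\varrho^2/\tau$. There $Q\ge\ell$, and therefore $\norm{\Lambda y}\ge Q/\varrho\ge2\norm\gamma$. It follows that $\norm{\nabla\cE(u_t)}=\norm{\Lambda y+\gamma}\ge\frac12\norm{\Lambda y}$.

The eigenvalues not exceeding $\ell/(2\varrho^2)$ contribute at most $\ell/2$ to $Q$, so the other eigenvalues contribute at least $\ell/2$. If $\lambda_*$ is the smallest of the latter, then $\norm{\Lambda y}^2\ge\lambda_*\ell/2$. Hence
\[
\norm{\nabla\cE(u_t)}\le\frac{-2\dot\ell}{\norm{\nabla\cE(u_t)}}\le\frac{4\sqrt2\,(-\dot\ell)}{\sqrt{\lambda_*\ell}}\le4\sqrt2\,(-\dot\ell)\sum_{\alpha:\lambda_\alpha>0}\frac{\mathbf 1\{\ell<2\varrho^2\lambda_\alpha\}}{\sqrt{\lambda_\alpha\ell}} .
\]
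For every $\lambda>0$ we have $\int_0^{2\varrho^2\lambda}(\lambda\ell)^{-1/2}\de\ell=2\sqrt2\,\varrho$. This interval therefore contributes at most $16r\varrho$.

On the remaining interval $\ell$ decreases by at most $3\varrho^2/\tau$, so the integral of $\norm{\nabla\cE(u_t)}^2$ is at most $6\varrho^2/\tau$. By the Cauchy--Schwarz inequality, this interval contributes at most $\sqrt6\,\varrho$.
\end{proof}

For a continuous path $y$ in $H$ we use the coordinatewise $2$-variation
\[
[y]_t=\Big(\sum_{\alpha=1}^r\ \sup_{0=s_0\le\dots\le s_N=t}\ \sum_{j=1}^N|y_\alpha(s_j)-y_\alpha(s_{j-1})|^2\Big)^{1/2}.
\]
It is a seminorm and is invariant under increasing changes of time. Appending one interval to a partition shows that
\begin{equation}\label{superadd}
\norm{y(t)-y(s)}^2\le[y]_t^2-[y]_s^2\qquad(s\le t).
\end{equation}
If $y$ is $C^1$, then $0\le[y]_t-[y]_s\le\sum_\alpha\int_s^t|\dot y_\alpha|$, so $t\mapsto[y]_t$ is continuous.

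We need two inequalities of classical type \cite{young,lewko}. They are proved in Appendix~\ref{app:paths}.

\begin{lem}\label{lem:young}
Let $z:[0,1]\to H$ satisfy $\norm{z(t)-z(s)}\le Z\min\{|t-s|^{1/2},r|t-s|\}$. Let $A(t)$ be linear maps from $H$ to a Euclidean space with $\norm{A(t)-A(s)}\le M|t-s|^{1/2}$. Then, for $s\le t$,
\[
\Big\lVert\int_s^tA\de z-A(s)\big(z(t)-z(s)\big)\Big\rVert\le3MZ\log_2(2r)\,(t-s).
\]
\end{lem}

\begin{lem}\label{lem:chaining}
Every continuous $y:[0,1]\to H$ satisfies
\[
[y]_1\le\sqrt2\sum_{k\ge0}\Big(\sum_{j=1}^{2^k}\norm{y(j2^{-k})-y((j-1)2^{-k})}^2\Big)^{1/2}.
\]
\end{lem}

We also use the following bound, obtained by splitting the sum at $k=2\log_2r$:
\begin{equation}\label{logsum}
\sum_{k\ge0}\min\{1,r2^{-k/2}\}\le5\log_2(2r).
\end{equation}

\begin{thm}\label{thm:flow}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\Phi:\R^P\to H$ be a $C^1$ map whose derivative $J$ is $\beta$-Lipschitz in operator norm. Let
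\[
\dot\Theta_t=-\nabla(\cE\circ\Phi)(\Theta_t),\qquad\dot{\bar u}_t=-\nabla\cE(\bar u_t),\qquad\bar u_0=\Phi(\Theta_0).
\]
Suppose that $\tau,\rho>0$ and $\eta\ge0$ satisfy
\[
\norm{J(\Theta_0)J(\Theta_0)^*-\Id}\le\eta,\qquad\norm{\bar u_\tau-\bar u_0}\le\rho,\qquad\kappa\coloneqq(\eta+\beta\rho)\log_2(2r)\le c_0 .
\]
Then for all $t\in[0,\tau]$ we have $J(\Theta_t)J(\Theta_t)^*\succeq\frac12\Id$ and
\begin{equation}\label{flowbound}
\norm{\Phi(\Theta_t)-\bar u_t}+\big|\Theta_t-\Theta_0-J(\Theta_0)^*(\bar u_t-\bar u_0)\big|\le C_0\,\kappa\rho .
\end{equation}
\end{thm}

\begin{proof}
The flow exists for all times because $\int|\dot\Theta_t|^2\de t\le\cE(\bar u_0)$. Put $\Gamma=JJ^*$ and $u_t=\Phi(\Theta_t)$, and take $c_0\le1/64$. On the ball $|\Theta-\Theta_0|\le8\rho$ we have $\norm J\le2$. On this ball $\Gamma$ is therefore $4\beta$-Lipschitz, and
\begin{equation}\label{ball}
\norm{\Gamma-\Id}\le32(\eta+\beta\rho)\le\tfrac12,\qquad\norm{\Phi-u_0}\le16\rho .
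\end{equation}

\emph{Step 1: reduction to a defect.} Define
\[
z(t)=-\int_0^t\nabla\cE(u_s)\de s,\qquad\bar z(t)=\bar u_t-u_0,\qquad w(t)=u_t-u_0-z(t).
\]
Then
\begin{equation}\label{driven}
\mathrm d\Theta=J(\Theta)^*\de z,\qquad\mathrm dw=(\Gamma(\Theta)-\Id)\de z .
\end{equation}
We have $\dot{\bar z}_\alpha(t)=e^{-\lambda_\alpha t}\dot{\bar z}_\alpha(0)$. So each $\bar z_\alpha$ is monotone and $\tau|\dot{\bar z}_\alpha(\tau)|\le|\bar z_\alpha(\tau)|$. Consequently
\begin{equation}\label{barz}
[\bar z]_\tau\le\rho,\qquad\norm{\nabla\cE(\bar u_\tau)}\le\rho/\tau .
\end{equation}
Next, $\dot z-\dot{\bar z}=-\Lambda(u_t-\bar u_t)=-\Lambda(z-\bar z)-\Lambda w$. Since $w(0)=0$, this gives
\[
z_\alpha(t)-\bar z_\alpha(t)=-\int_0^\infty\lambda_\alpha e^{-\lambda_\alpha s}\,w_\alpha(\max\{t-s,0\})\de s .
\]
The kernel has mass at most one, and a delay does not increase the $2$-variation of a scalar path. Minkowski's inequality in each coordinate yields
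\begin{equation}\label{filter}
[z-\bar z]_t\le[w]_t .
\end{equation}

\emph{Step 2: a change of time.} Let $t_1>0$ be the largest time in $[0,\tau]$ such that
\begin{equation}\label{bootstrap}
[z]_{t_1}\le2\rho,\qquad\sup_{t\le t_1}|\Theta_t-\Theta_0|\le8\rho .
\end{equation}
On $[0,t_1]$, \eqref{ball} gives $\frac{\mathrm d}{\mathrm dt}\cE(u_t)=-\langle\dot z,\Gamma\dot z\rangle\le-\frac12\norm{\dot z}^2$ and $\norm{u_t-\bar u_\tau}\le17\rho$. By \eqref{barz}, Lemma~\ref{lem:length} applies with $p=\bar u_\tau$ and $\varrho=17\rho$. Hence $\int_0^{t_1}\norm{\dot z}\le340\,r\rho$.

The function
\[
\sigma(t)=\frac{[z]_t^2}{\rho^2}+\frac1{r\rho}\int_0^t\norm{\dot z}+\frac t{t_1}
\]
is continuous and strictly increasing, and $\sigma(t_1)\le345$. In the next step we use $\sigma(t)/\sigma(t_1)\in[0,1]$ as the time variable. By \eqref{superadd}, in the new time
\begin{equation}\label{modulus}
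\norm{z(t)-z(s)}\le345\,\rho\min\{|t-s|^{1/2},r|t-s|\}.
\end{equation}
The identities \eqref{driven} remain valid as Riemann--Stieltjes integrals. In particular $\Theta$ is Lipschitz in the new time, so its $\frac12$-H\"older seminorm $M$ is finite.

\emph{Step 3: the size of the defect.} Apply Lemma~\ref{lem:young} to $A=J(\Theta)^*$, whose H\"older seminorm is at most $\beta M$. We obtain
\begin{equation}\label{thetainc}
\big|\Theta_t-\Theta_s-J(\Theta_s)^*(z(t)-z(s))\big|\le C\kappa M\,|t-s| .
\end{equation}
Together with \eqref{modulus} this gives $M\le C\rho+C\kappa M$. If $c_0$ is small enough, then $M\le C\rho$.

Now apply Lemma~\ref{lem:young} to $A=\Gamma(\Theta)-\Id$, whose H\"older seminorm is at most $4\beta M$. By \eqref{ball} and \eqref{modulus},
\[
\norm{w(t)-w(s)}\le C(\eta+\beta\rho)\rho\min\{|t-s|^{1/2},r|t-s|\}+C\kappa\rho\,|t-s| .
\]
Lemma~\ref{lem:chaining} and \eqref{logsum} then give
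\begin{equation}\label{defect}
[w]_1\le C\sum_{k\ge0}\Big((\eta+\beta\rho)\rho\min\{1,r2^{-k/2}\}+\kappa\rho\,2^{-k/2}\Big)\le C\kappa\rho .
\end{equation}

\emph{Step 4: conclusion.} We return to the original time. By \eqref{filter}, \eqref{defect}, and \eqref{thetainc} with $s=0$,
\begin{equation}\label{final}
[z-\bar z]_{t_1}\le[w]_{t_1}\le C\kappa\rho,\qquad\sup_{t\le t_1}\big|\Theta_t-\Theta_0-J(\Theta_0)^*z(t)\big|\le C\kappa\rho .
\end{equation}
Thus $[z]_{t_1}\le\rho+C\kappa\rho$ and $|\Theta_t-\Theta_0|\le4\rho+C\kappa\rho$ for $t\le t_1$. For small $c_0$ both inequalities in \eqref{bootstrap} are strict, and continuity forces $t_1=\tau$. Since $u_t-\bar u_t=z-\bar z+w$, the bound \eqref{flowbound} follows from \eqref{final}. The bound $\Gamma\succeq\frac12\Id$ follows from \eqref{ball}.
\end{proof}

\section{Simultaneous lazy training for QPINNs}\label{sec:main}

We return to the circuit. The coherence controls both the fluctuations of the empirical NTK and its variation.

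\begin{lem}\label{lem:ntk}
The map $J$ is $2\chi D$-Lipschitz in operator norm, and
\[
\E\,\norm{J(\Theta_0)J(\Theta_0)^*-\Id}_{\mathrm{HS}}^2\le\chi^2D^2r .
\]
\end{lem}

\begin{proof}
By \eqref{shift}, $\norm{\partial_j\partial_iu}_K\le2\chi$, and this derivative vanishes unless $j\sim i$. Therefore
\[
\norm{J(\Theta)-J(\Theta')}_{\mathrm{HS}}^2\le\sum_i\Big(2\chi\sum_{j\sim i}|\theta_j-\theta_j'|\Big)^2\le4\chi^2D^2|\Theta-\Theta'|^2 .
\]
For the second claim, write $J(\Theta_0)J(\Theta_0)^*=\sum_iX_i$ with $X_i=\partial_iu(\Theta_0)\otimes\partial_iu(\Theta_0)$. The operators $X_i$ and $X_j$ are independent unless $i$ and $j$ have a common neighbour. For each $i$ this happens for at most $D^2$ indices $j$. We bound each covariance by the mean of the two variances. With \eqref{whitening}, this gives
\[
\E\Big\lVert\sum_i(X_i-\E X_i)\Big\rVert_{\mathrm{HS}}^2\le D^2\sum_i\E\norm{\partial_iu(\Theta_0)}_K^4\le D^2\chi^2r.\qedhere
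\]
\end{proof}

\begin{thm}[Simultaneous lazy training]\label{thm:main}
There are absolute constants $c_1,C_1>0$ with the following property. Assume A\ref{A1} and A\ref{A2}, and let $0<\delta<1$. With probability at least $1-\delta$ over $\Theta_0$, the following holds for every linear training problem, every $h\in H$ and every $\tau>0$. Put
\[
R=\sqrt{r/\delta}+\norm h_K+\sqrt{2\tau\,\big(\cE(h)-\min\nolimits_H\cE\big)}
\]
and suppose that
\begin{equation}\label{width}
\chi DR\log_2(2r)\le c_1 .
\end{equation}
Then for all $t\in(0,\tau]$,
\begin{gather}
\norm{u(\Theta_t)-u^{\lin}(\Theta_t^{\lin})}_K+\norm{u(\Theta_t)-\bar u_t}_K+|\Theta_t-\Theta_t^{\lin}|\le C_1\chi DR^2\log_2(2r),\label{lazy}\\
\cL(\Theta_t)\le\cE(h)+\frac{8R^2}t .\label{decay}
\end{gather}
If $h$ minimizes $\cE$, then $R=\sqrt{r/\delta}+\norm h_K$, and \eqref{width} implies both bounds for all $t>0$.
\end{thm}

\begin{proof}
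By Markov's inequality, \eqref{whitening} and Lemma~\ref{lem:ntk}, with probability at least $1-\delta$ we have
\begin{equation}\label{event}
\norm{u(\Theta_0)}_K\le\sqrt{r/\delta},\qquad\norm{J(\Theta_0)J(\Theta_0)^*-\Id}\le\chi D\sqrt{2r/\delta}.
\end{equation}
This event does not involve the training problem. The rest of the proof is deterministic.

By convexity,
\[
\frac{\mathrm d}{\mathrm dt}\norm{\bar u_t-h}_K^2\le2\big(\cE(h)-\cE(\bar u_t)\big)\le2\big(\cE(h)-\min\nolimits_H\cE\big).
\]
Hence $\norm{\bar u_t-h}_K\le R$ on $[0,\tau]$, and $\norm{\bar u_\tau-\bar u_0}_K\le2R$. We apply Theorem~\ref{thm:flow} with
\[
\rho=2R,\qquad\beta=2\chi D,\qquad\eta=2\chi DR,\qquad\kappa=6\chi DR\log_2(2r).
\]
If $6c_1\le c_0$, it applies both to $\Phi=u$ and to $\Phi=u^{\lin}$. These two maps have the same value and the same derivative at $\Theta_0$, so \eqref{flowbound} compares both flows with the same curves. The triangle inequality gives \eqref{lazy}.

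Decreasing $c_1$ if necessary, we get $\norm{u(\Theta_t)-h}_K\le2R$ on $[0,\tau]$. Let $\ell(t)=\cL(\Theta_t)-\cE(h)$. Convexity gives $\ell\le2R\norm{\nabla\cE(u(\Theta_t))}_K$. Since $JJ^*\succeq\frac12\Id$ along the flow, as long as $\ell>0$ we have
\[
\dot\ell\le-\tfrac12\norm{\nabla\cE(u(\Theta_t))}_K^2\le-\frac{\ell^2}{8R^2}.
\]
As $\ell$ is nonincreasing, integration gives \eqref{decay}.
\end{proof}

\begin{rem}\label{rem:image}
The proof uses only the structure \eqref{fourier}, so it also applies to a fixed linear image $Tu(\Theta)\in\R^n$ in place of $u(\Theta)$. If $TT^*$ has smallest eigenvalue $\lambda_{\min}>0$, then this image has $r=n$ and coherence at most $\lambda_{\min}^{-1/2}\max_i\sup_\Theta|T\partial_iu(\Theta)|$. A spectral gap is thus one way of bounding the coherence. The next two subsections give ways that do not involve $T$.
\end{rem}

\subsection{Periodic circuits}
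We call a circuit \emph{periodic with $q$ cells} if a group of $q$ permutations acts freely on the qubits and preserves the generators, the gates of every $V_\ell(x)$ and the observables. The parameters remain independent of one another. Examples are translation-invariant circuits on a discrete torus, and $q$ parallel copies of an arbitrary circuit.

\begin{prop}\label{prop:periodic}
A periodic circuit with $q$ cells satisfies
\[
\chi^2\le\frac{|\cM|\,3^{|\cN|}}q,\qquad r\le\frac mq\,3^{|\cN|}.
\]
\end{prop}

\begin{proof}
The group acts freely on the parameters and preserves both $u$ and the law of $\Theta_0$. So $K_i$ is constant on each orbit, and $qK_i\le K$. By \eqref{fourier}, the function $\varphi(\partial_iu(\Theta))$ has at most $|\cM|3^{|\cN|}$ nonzero Fourier coefficients. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\varphi(\partial_iu(\Theta))^2\le|\cM|3^{|\cN|}K_i(\varphi)\le\frac{|\cM|3^{|\cN|}}q\,K(\varphi)
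\]
for all $\varphi$ and $\Theta$. This is the first bound.

For each $k$, the functions $u_k(\Theta,\cdot)$ span a space of dimension at most $3^{|\cN|}$. This space is the same for all $k$ in one of the $m/q$ orbits, which gives the second bound.
\end{proof}

Since $|\cM|\le2^L$ and $|\cN|\le2^{L+1}$, we obtain the formal version of Theorem~\ref{thm:informal1}.

\begin{cor}\label{cor:periodic}
For a periodic circuit there is $C_*$, depending only on $L$, $m/q$ and $\delta$, such that the following holds with probability at least $1-\delta$. For every linear training problem and every minimizer $h$ of $\cE$ with $C_*(1+\norm h_K^2)\le m$, and for all $t>0$, the left side of \eqref{lazy} is at most $C_*(1+\norm h_K^2)/\sqrt m$, and $\cL(\Theta_t)-\min_H\cE\le C_*(1+\norm h_K^2)/t$.
\end{cor}

When a fixed cell is repeated and $b=\sqrt m$, the norm $\norm\cdot_K$ does not depend on $m$ for large $m$.

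\subsection{Band-limited circuits}
From now on we assume $\overline B\subset(-\pi,\pi)^d$, which can be arranged by rescaling. Let $\TT^d=(\R/2\pi\mathbb Z)^d$ carry its uniform probability measure. Let $\Trig_\Omega$ be the space of real trigonometric polynomials with frequencies in $\{-\Omega,\dots,\Omega\}^d$. Its elements are determined by their restrictions to $B$.

A \emph{wire of frequency $\omega$} is a qubit that interacts with no other. Its generator is $\sigma_z$ in the first $L-1$ layers and $\sigma_y$ in the last. Its only other gate is a final $e^{-\mathrm i(\omega\cdot x)\sigma_y/2}$, and its observable is $\sigma_z$. Its output is $\cos(2\theta+\omega\cdot x)$, where $\theta$ is its last parameter.

\begin{defn}
A circuit defined for $x\in\R^d$ is \emph{$(\Omega,q)$-complete} if every $u_k(\Theta,\cdot)$ lies in $\Trig_\Omega$, if it contains $q$ wires of each frequency in $\{-\Omega,\dots,\Omega\}^d$, and if $b^2=2q$. The \emph{bare} circuit has $L=1$ and consists of these wires only.
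\end{defn}

The rest of a complete circuit needs no symmetry and may be highly entangling.

\begin{prop}\label{prop:complete}
An $(\Omega,q)$-complete circuit satisfies
\[
H=\Trig_\Omega,\qquad r=(2\Omega+1)^d,\qquad\norm h_K\le\norm h_{L^2(\TT^d)},\qquad\chi\le|\cM|\sqrt{2/q}.
\]
For the bare circuit, $m=qr$, $D=1$, and both inequalities are equalities.
\end{prop}

\begin{proof}
The derivatives of $u$ with respect to the wire parameters span $\Trig_\Omega$, so $H=\Trig_\Omega$. Write $\varphi=\langle\psi,\cdot\rangle_{L^2(\TT^d)}$ with $\psi\in\Trig_\Omega$. The last parameter $i$ of a wire of frequency $\omega$ has
\[
K_i(\varphi)=\frac4{b^2}\,\E\,\varphi\big(\sin(2\theta_i+\omega\cdot x)\big)^2=\frac{|\hat\psi(\omega)|^2}q .
\]
Summing over the wires gives $K(\varphi)\ge\norm\psi_{L^2(\TT^d)}^2$, with equality for the bare circuit. The comparison of the norms follows by duality. By \eqref{shift}, $|\partial_iu|\le2|\cM|/b$ on $\TT^d$, which bounds $\chi$. In the bare circuit a wire of frequency $0$ attains this bound.
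\end{proof}

\subsection{Sharpness}
Take the bare circuit, fix $\delta$, and let $h$ be a minimizer. By Theorem~\ref{thm:main}, the error in \eqref{lazy} is $o(R)$ as soon as
\[
q\gg(r+\norm h_K^2)\log_2^2(2r).
\]
Neither of the two terms in the sum can be removed.

\begin{prop}\label{prop:sharp}
For the bare circuit, put $\Delta=\liminf_{t\to\infty}\norm{u(\Theta_t)-\bar u_t}_K$.
\begin{enumerate}
\item[(a)] If $q\le s^2/2$ with $s>0$, there is a problem whose minimizer has $\norm h_K=s$ and for which $\Delta\ge s/2$ for every initialization.
\item[(b)] If $q\le r/64$, then with probability at least $1-16/r$ there is a problem minimized by $h=0$ for which $\Delta\ge\sqrt r/12$.
\end{enumerate}
\end{prop}

\begin{proof}
The constant function $\mathbf 1$ has norm one. Only the wires of frequency $0$ contribute to the mean of $u$ on $\TT^d$, so
\begin{equation}\label{mean}
|\langle u(\Theta),\mathbf 1\rangle_K|\le q/b=\sqrt{q/2}\qquad\text{for all }\Theta .
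\end{equation}
For (a), take $T=\Id_H$ and $Y=s\mathbf 1$. Then $\bar u_t\to s\mathbf 1$, and \eqref{mean} gives the claim.

For (b), let $u_0=u(\Theta_0)$. Then $\norm{u_0}_K^2$ is a sum of independent terms indexed by the sets $\{\omega,-\omega\}$. For $\omega\ne0$ the term is $|\Sigma|^2/(4q)$, where $\Sigma$ is a sum of $2q$ independent uniform phases. It has mean $1/2$ and second moment at most $1/2$. For $\omega=0$ the term has mean $1/4$ and second moment at most $3/16$. So $\norm{u_0}_K^2$ has mean $r/4$ and variance at most $r/4$. By Chebyshev's inequality it is at least $r/8$ with probability at least $1-16/r$.

On this event choose $e=\pm\mathbf 1$ with $\langle u_0,e\rangle_K\ge0$, and put $y=u_0+\norm{u_0}_K\,e$. Let $T$ be the orthogonal projection onto $y^\perp$, and let $Y=0$. Then $\bar u_t$ converges to the projection of $u_0$ onto $\R y$, which is $y/2$. By \eqref{mean},
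\[
\Delta\ge\tfrac12\norm{u_0}_K-\sqrt{q/2}\ge\sqrt{r/32}-\sqrt{r/128}\ge\sqrt r/12.\qedhere
\]
\end{proof}

For general periodic circuits, the exponential dependence on the light cones in Proposition~\ref{prop:periodic} is also necessary.

\begin{prop}\label{prop:exp}
For $N=2^L$ there is a periodic circuit with $q=\lfloor1.1^N\rfloor$ cells, $|\cM|,|\cN|\le2N$ and $r=1$, and a problem whose minimizer has $\norm h_K=1$, such that $\sup_t|\Theta_t-\Theta_t^{\lin}|\to\infty$ in probability as $L\to\infty$.
\end{prop}

\begin{proof}
Each cell has $N$ qubits. The generators are $\sigma_y$ in the first layer and $\sigma_z$ afterwards. The $V_\ell$ form a binary tree of CNOT gates that computes the parity of the cell. The observable is $\sigma_z$ at the root and $0$ elsewhere. Then
\[
u(\Theta)=\frac1b\sum_{c=1}^q\prod_{j=1}^N\cos2\theta_{c,j},
\]
where the $\theta_{c,j}$ are the parameters of the first layer. The choice $b^2=4qN2^{-N}$ gives $\norm{\mathbf 1}_K=1$. Take $\cL=\frac12(u-1)^2$.

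The flow cannot cross the invariant hyperplanes $\theta_{c,j}\in\frac\pi2\mathbb Z$, and the other parameters do not move. Hence $|\Theta_t-\Theta_0|\le\frac\pi2\sqrt{qN}$. On the other hand, $|\Theta_t^{\lin}-\Theta_0|\to|1-u(\Theta_0)|/|\nabla u(\Theta_0)|$ as $t\to\infty$. Both $\E|u(\Theta_0)|$ and $\E|\nabla u(\Theta_0)|$ are at most
\[
\frac{2qN}b\Big(\frac2\pi\Big)^N=\sqrt{qN}\,\Big(\frac{2\sqrt2}\pi\Big)^N=o\big((qN)^{-1/2}\big),
\]
because $1.1\cdot2\sqrt2/\pi<1$. By Markov's inequality, the limiting displacement of the linearized flow divided by $\sqrt{qN}$ tends to infinity in probability.
\end{proof}

\section{Convergence to the solution of the PDE}\label{sec:pde}

\begin{ass}\label{A3}
The boundary $\partial B$ is of class $C^2$. The coefficients $a_{ij}\in C^1(\overline B)$ are uniformly elliptic. Moreover $f=\A u^*$ and $g=u^*|_{\partial B}$, where $u^*$ is real analytic in a neighbourhood of $\overline B$.
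\end{ass}

Let $\nu$ be the sum of the Lebesgue measure on $B$ and the surface measure on $\partial B$, and let $|\nu|$ be its mass. For $h\in C^2(\overline B)$, let $Sh$ be the function equal to $\A h$ on $B$ and to $h$ on $\partial B$. For points $\xi_1,\dots,\xi_n\in\overline B$, the loss \eqref{loss} corresponds to
\[
\cE(h)=\frac12\sum_{j=1}^n\big(S(h-u^*)(\xi_j)\big)^2 .
\]
The following two standard facts are proved in Appendix~\ref{app:pde}.

\begin{lem}\label{lem:pde}
Under A\ref{A3} there are $c_2,C_2>0$, depending on $B$, $\A$ and $u^*$, such that:
\begin{enumerate}
\item[(a)] $\norm h_{L^2(B)}\le C_2\norm{Sh}_{L^2(\nu)}$ for all $h\in C^2(\overline B)$;
\item[(b)] for every $\Omega\ge1$ there is $h\in\Trig_\Omega$ with $\norm h_{L^2(\TT^d)}\le C_2$ and $\sup_{\overline B}|S(h-u^*)|\le C_2e^{-c_2\Omega}$.
\end{enumerate}
\end{lem}

By (a), the space $S(\Trig_\Omega)\subset L^2(\nu)$ has dimension $r=(2\Omega+1)^d$. Let $\psi=(\psi_1,\dots,\psi_r)^T$ be an orthonormal basis of it. Following \cite{cohen,bartel}, we draw the $\xi_j$ independently, and independently of $\Theta_0$, with $\nu$-density
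\begin{equation}\label{density}
p=\frac{|\psi|^2}{2r}+\frac1{2|\nu|}.
\end{equation}
This density does not depend on $f$ or $g$.

\begin{lem}\label{lem:sampling}
If $n\ge16\,r\ln(r/\delta)$, then with probability at least $1-\delta$,
\[
\norm{Sh}_{L^2(\nu)}^2\le\frac{4|\nu|}n\sum_{j=1}^n\big(Sh(\xi_j)\big)^2\qquad\text{for all }h\in\Trig_\Omega .
\]
\end{lem}

\begin{proof}
The matrix Chernoff inequality \cite{tropp} states that independent $r\times r$ matrices with $0\preceq X_j\preceq M\,\Id$ and $\sum_j\E X_j=n\,\Id$ satisfy $\sum_jX_j\succeq\frac n2\Id$ with probability at least $1-re^{-n/(8M)}$. Apply it to $X_j=\psi(\xi_j)\psi(\xi_j)^T/p(\xi_j)$ with $M=2r$, and use $1/p\le2|\nu|$.
\end{proof}

\begin{thm}\label{thm:pde}
Assume A\ref{A1}--A\ref{A3} and let $0<\delta<1/2$. There is a constant $C_3$, depending only on $B$, $\A$, $u^*$ and $\delta$, with the following property. Let $0<\varepsilon\le1/2$, and consider an $(\Omega,q)$-complete circuit and $n$ points drawn from \eqref{density}, where
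\[
\Omega\ge C_3\ln(1/\varepsilon),\qquad q\ge C_3|\cM|^4|\cN|^2\,r\log_2^2(2r),\qquad n\ge16\,r\ln(r/\delta).
\]
Then, with probability at least $1-2\delta$, the gradient flow of \eqref{loss} satisfies
\[
\norm{u(\Theta_t)-u^*}_{L^2(B)}\le\varepsilon\qquad\text{for all }t\ge\tau\coloneqq\frac{C_3\,r}{n\varepsilon^2}.
\]
\end{thm}

\begin{proof}
We work on the events of Theorem~\ref{thm:main} and Lemma~\ref{lem:sampling}. Put $\varepsilon_1=\varepsilon/\sqrt{C_3r}$, so that $\tau=1/(n\varepsilon_1^2)$. Take $h$ from Lemma~\ref{lem:pde}(b).

Since $r$ is polynomial in $\Omega$, the condition on $\Omega$ gives $C_2e^{-c_2\Omega}\le\varepsilon_1$ when $C_3$ is large. Hence $\cE(h)\le n\varepsilon_1^2/2$. By Proposition~\ref{prop:complete},
\[
1\le R\le\sqrt{r/\delta}+C_2+1\le C_4\sqrt r,
\]
where $C_4$ does not depend on $C_3$. The same proposition gives $\chi D\le|\cM|^2|\cN|\sqrt{2/q}$. So the condition on $q$ implies \eqref{width} when $C_3$ is large.

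The loss is nonincreasing along the flow. Therefore \eqref{decay} gives, for all $t\ge\tau$,
\[
\cL(\Theta_t)\le\cL(\Theta_\tau)\le\tfrac12n\varepsilon_1^2+8R^2n\varepsilon_1^2\le9R^2n\varepsilon_1^2 .
\]
The root mean square of $S(u(\Theta_t)-h)$ over the points is thus at most $\sqrt{18}\,R\varepsilon_1+\varepsilon_1\le6R\varepsilon_1$. Since $u(\Theta_t)-h\in\Trig_\Omega$, Lemma~\ref{lem:sampling} and the triangle inequality give $\norm{S(u(\Theta_t)-u^*)}_{L^2(\nu)}\le13\sqrt{|\nu|}\,R\varepsilon_1$. By Lemma~\ref{lem:pde}(a),
\[
\norm{u(\Theta_t)-u^*}_{L^2(B)}\le\frac{13\,C_2C_4\sqrt{|\nu|}}{\sqrt{C_3}}\,\varepsilon,
\]
which is at most $\varepsilon$ when $C_3$ is large.
\end{proof}

No early stopping is needed. Theorem~\ref{thm:informal2} follows by taking the bare circuit with the smallest admissible $\Omega$, $q$ and $n$: then $r=O(\log^d(1/\varepsilon))$ and $m=qr=O(r^2\log^2r)$. We now check that this regime has no usable spectral gap.

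\begin{prop}\label{prop:gap}
For the bare circuit and any $n\ge r$ collocation points, the $r$-th largest eigenvalue of the kernel matrix $TT^*$ is at most $C_5ne^{-c_5\Omega}$, and the subsequent ones vanish. The constants $c_5,C_5>0$ depend only on $B$ and $\A$.
\end{prop}

\begin{proof}
The matrix has rank at most $r$, and its $r$-th eigenvalue is $\min_{h\ne0}|Th|^2/\norm h_K^2$. Take $h(x)=\sin^{2\Omega}(x_1/2)\in\Trig_\Omega$. It has $2\Omega+1$ Fourier modes and equals $1$ at $x_1=\pi$, so $\norm h_K^2\ge1/(2\Omega+1)$. On $\overline B$ we have $|\sin(x_1/2)|\le s$ for some $s<1$. Hence $|Sh|$ is at most a constant times $\Omega^2s^{2\Omega-2}$, and the claim follows.
\end{proof}

On the event of Lemma~\ref{lem:sampling} the map $T$ is injective, so this is the smallest positive eigenvalue. After division by $n$ it is at most a positive power of $\varepsilon$, up to a constant. A width condition that is polynomial in the inverse gap therefore needs $\varepsilon^{-c}$ qubits here, even after the zero eigenvalues have been discarded.

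\section{A comparison with previous results}\label{sec:comparison}

The closest work is \cite{source}, which builds on \cite{girardi,mgpd}. From these papers we take the architecture, the light cones and the inequality \eqref{poincare}. Their time-uniform estimates concern one training set, need $\lambda_{\min}>0$, and deteriorate polynomially in $n$ and $1/\lambda_{\min}$. In \cite{source} the linearization error carries a factor $L^{12}$ for collocation and $L^8$ for the variational loss. Condition \eqref{width} contains neither $n$ nor $\lambda_{\min}$, and it is the same for both formulations. In exchange it needs small coherence and a comparison function of moderate kernel norm, and the decay in \eqref{decay} is $1/t$ rather than exponential.

For classical two-layer PINNs, Zhao and Luo \cite{zhao} and Lyu \cite{lyu} cover broad classes of linear constraints through the spectral gap. The width in \cite{lyu} contains the inverse cube of the gap, and singular designs are handled by restriction to the active subspace. For general models, the time-uniform theorem of Chizat, Oyallon and Bach \cite{chizat} depends on the conditioning of the problem.

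The results for the square loss that we know to avoid the gap pay in the time horizon instead. Boix-Adser\`a and Littwin \cite{boix} show that, under an ordinary Lipschitz bound on the Jacobian, the scale of the model must grow linearly with the horizon. The width of Nguyen and M\"ucke \cite{nguyen} is polynomial in the stopping time. Theorem~\ref{thm:flow} escapes the lower bound of \cite{boix} because it measures both the Lipschitz constant and the displacement in the kernel norm. Polylogarithmic width is known for classification with a margin \cite{ji}. We know of no earlier lazy training estimate, quantum or classical, that is uniform both in time and over all quadratic losses.

Several ingredients have classical origins. Measuring the variation of a Jacobian relative to the Jacobian itself is the affine invariant Lipschitz condition for Newton's method \cite{deuflhard}. The coherence is analogous to the maximal leverage of a random feature model \cite{bach}. Lemma~\ref{lem:length} is an argument of \L ojasiewicz type, and sharp length bounds for the unperturbed flow of a quadratic are due to Gupta, Balakrishnan and Ramdas \cite{gupta}. Lemma~\ref{lem:young} is Young's estimate \cite{young} at the critical exponent, and Lemma~\ref{lem:chaining} is a Rademacher--Menshov inequality for the square variation \cite{lewko}. The tangent kernel of a circuit on its Fourier coefficients is studied in \cite{campbell}. The ill-conditioning in Proposition~\ref{prop:gap} is a known effect, noted for a Fourier discretization of the Dirichlet problem in \cite{ronagh}.

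\section{Conclusions}\label{sec:conclusions}

For circuits of small coherence, the width needed for lazy training is set by the circuit and by the kernel norm of a function that fits the data. The conditioning of the problem affects only how long training takes. This makes it possible to refine the collocation points at no cost in qubits. For band-limited circuits it also answers the question in \cite{source} about the number of points: $O(r\log r)$ points suffice for training to reach the solution.

We claim no quantum advantage. The bare circuit is easy to simulate, the training time in Theorem~\ref{thm:pde} is polynomial in $1/\varepsilon$, and we have assumed exact gradients.

Three questions remain open. The first is whether the logarithm in \eqref{width} can be removed. The second is whether scrambling circuits of logarithmic depth have small coherence without added wires; by Proposition~\ref{prop:exp}, periodicity alone is not enough. The third concerns points that are resampled during training, for which the identity behind \eqref{filter} is no longer available.

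\appendix

\section{Two inequalities for paths}\label{app:paths}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $I_k$ be the left Riemann--Stieltjes sum of $\int_s^tA\de z$ over $2^k$ intervals of length $\Delta_k=2^{-k}(t-s)\le2^{-k}$. Then $I_0=A(s)(z(t)-z(s))$. Since $z$ is Lipschitz, $I_k$ converges to the integral.

The difference $I_k-I_{k-1}$ is a sum of $2^{k-1}$ terms of the form
\[
\big(A(a+\Delta_k)-A(a)\big)\big(z(a+2\Delta_k)-z(a+\Delta_k)\big).
\]
Hence
\[
\norm{I_k-I_{k-1}}\le2^{k-1}MZ\Delta_k\min\{1,r\Delta_k^{1/2}\}\le\tfrac12MZ(t-s)\min\{1,r2^{-k/2}\}.
\]
Summing over $k$ and using \eqref{logsum} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chaining}]
Let $\mathcal D_k$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-k}$, and write $y_\alpha(I)$ for the increment of $y_\alpha$ over an interval $I$. By continuity it suffices to consider partitions $\mathcal P$ with dyadic endpoints.

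Each interval of $\mathcal P$ is the union of its maximal dyadic subintervals. These are finite in number and have disjoint interiors, and at most two of them have any given length. Different intervals of $\mathcal P$ use different dyadic intervals. Minkowski's inequality therefore gives
\[
\Big(\sum_{I\in\mathcal P}y_\alpha(I)^2\Big)^{1/2}\le\sum_{k\ge0}\Big(2\sum_{I\in\mathcal D_k}y_\alpha(I)^2\Big)^{1/2}.
\]
Take the supremum over $\mathcal P$, then the $\ell^2$ norm in $\alpha$, and apply Minkowski's inequality once more.
\end{proof}

\section{Stability and approximation}\label{app:pde}

In this appendix the constants depend on $B$, $\A$ and $u^*$.

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
(a) Let $\phi\in H_0^1(B)$ solve $-\sum_{i,j}\partial_{x_i}(a_{ij}\partial_{x_j}\phi)=h$. For a $C^2$ boundary and Lipschitz, uniformly elliptic coefficients, $\phi$ exists and satisfies $\norm\phi_{H^2(B)}\le C\norm h_{L^2(B)}$ \cite[Theorems 8.3 and 8.12]{gt}. If $\mathbf n$ is the outer normal, Green's formula gives
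\[
\int_Bh^2=\int_B\phi\,\A h-\int_{\partial B}h\sum_{i,j}a_{ij}\,\mathbf n_i\,\partial_{x_j}\phi .
\]
By the trace theorem, the right side is at most $C\norm{Sh}_{L^2(\nu)}\norm h_{L^2(B)}$.

(b) Choose an open set $X\supset\overline B$ whose closure is a compact subset of $(-\pi,\pi)^d$ and of the domain of analyticity of $u^*$. Then $|\partial_{x_j}^ku^*|\le C^{k+1}k!$ on $X$. For each $N\ge1$ there is $\zeta_N\in C_c^\infty(X)$ with $0\le\zeta_N\le1$, $\zeta_N=1$ near $\overline B$, and $|\partial_{x_j}^k\zeta_N|\le(CN)^k$ for $k\le N$, where $C$ does not depend on $N$ \cite[Theorem 1.4.2]{hormander}.

We regard $F_N=\zeta_Nu^*$ as a function on $\TT^d$. Leibniz's rule gives $|\partial_{x_j}^NF_N|\le(C'N)^N$, so $|\hat F_N(\omega)|\le(C'N/|\omega|_\infty)^N$ for $\omega\ne0$. Take $N=\lfloor\Omega/(eC')\rfloor$ and suppose $N\ge d+3$. Let $h$ be the orthogonal projection of $F_N$ onto $\Trig_\Omega$. Then $\norm h_{L^2(\TT^d)}\le\sup_X|u^*|$, and
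\[
\norm{h-u^*}_{C^2(\overline B)}\le Ce^{-N}\sum_{|\omega|_\infty>\Omega}|\omega|_\infty^2\Big(\frac\Omega{|\omega|_\infty}\Big)^{d+3}\le C\,\Omega^{d+2}e^{-N}.
\]
This proves (b) for large $\Omega$. For the finitely many other values, take $h=0$ and enlarge $C_2$.
\end{proof}

\end{document}
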